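\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Convergence of Tseng's Algorithm without Maximal Monotone Operator Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le, Tran, Pham and Vo showed that Tseng's algorithm for $0\in Ax+Bx$ converges weakly when $A+B$ is maximally monotone and has a zero, and linearly when the sum is also strongly monotone. We give a short, self-contained proof of both theorems. It rests on one inequality and on one trial step of the algorithm, started at a weak cluster point. Maximality is never used, and the only result quoted is the weak sequential compactness of bounded sets. In the strongly monotone case, the same inequality also gives the existence of the solution.
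\end{abstract}

\section{Introduction}
Optimality conditions of convex programs, saddle-point problems and variational inequalities in a real Hilbert space $H$ often take the form
\begin{equation}\label{main}
0\in Ax+Bx,
\end{equation}
where $A:H\rightrightarrows H$ has a computable resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$ and $B:H\to H$ is $L$-Lipschitz continuous. The forward-backward iteration $x_{k+1}=J_{\gamma A}(x_k-\gamma Bx_k)$ can fail even for monotone $A$ and $B$. Tseng \cite{Tseng} restored convergence by adding a second forward step; see \eqref{alg} below. Versions with non-monotone operators are studied, e.g., in \cite{Pethick,TranDinh}.

Recently, Le, Tran, Pham and Vo \cite[Theorems 3 and 4]{LTPV} proved the following. Let $J_{\gamma A}$ be single-valued and defined everywhere, and let $A+B$ be maximally monotone. If \eqref{main} has a solution and $\gamma L<1$, then Tseng's iterates converge weakly to a solution. If $A+B$ is $\alpha$-strongly monotone and $\gamma^2L^2\le 1-2\gamma\alpha$, then each iteration multiplies the squared distance to the unique solution by at most $1-\gamma\alpha$. Their proof calls on three auxiliary results:
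\begin{enumerate}
\item[(a)] the weak-strong sequential closedness of a maximally monotone graph;
\item[(b)] Opial's lemma;
\item[(c)] the existence of a zero of a maximally and strongly monotone operator, which comes from Minty's surjectivity theorem \cite{Minty}.
\end{enumerate}

The closest earlier work is that of Solodov and Svaiter \cite{SS}, who recognized Tseng's algorithm as a hybrid proximal extragradient method. Their reduction does not need $A$ or $B$ to be monotone, so it also leads to the weak convergence theorem. This route, as presented in \cite{Svaiter}, relies on (a) and (b) too. Property (a) is likewise used in the warped resolvent approach \cite[Theorem 4.2]{BuiCombettes}, and closedness of the graph is a hypothesis in \cite{PR}. A linear rate was obtained in \cite[Proposition 2.2]{AMS}, in finite dimensions and with the existence of a solution assumed.

In this paper we prove both theorems without any theory of maximally monotone operators. There are two ideas. First, to show that a point $u$ solves \eqref{main}, we run one step of the algorithm from $u$ and check that it does not move. This replaces maximality. Second, we keep the usual descent inequality at every point of the graph of the sum, instead of only at its zeros. Its limit then does the work of (a), and its average does the work of (c). Of (b), only a two-line computation is needed, and we write it out.

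We retain the classical Fej\'er outline, and the proof in \cite{LTPV} is already brief once (a)--(c) are granted. The simplification is that an argument of about the same length is now complete, with no surjectivity theorem behind it and with fewer hypotheses to verify.

Section \ref{sec2} contains the notation and two short lemmas. The two theorems are proved in Section \ref{sec3}. Section \ref{sec4} tests the estimates on two examples, and Section \ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $H$. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence in $H$ has one. Consequently, a bounded sequence with only one weak cluster point converges weakly to it.

The graph of $T:H\rightrightarrows H$ is $\gph T=\{(p,w):w\in Tp\}$. For $\mu\ge0$, we call $T$ \emph{$\mu$-monotone} if
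$$
\langle w-w',p-p'\rangle\ge\mu\|p-p'\|^2\qquad\text{for all }(p,w),(p',w')\in\gph T .
$$
This means monotone when $\mu=0$, and $\mu$-strongly monotone when $\mu>0$.

Fix $q\in[0,1)$ and put $\varepsilon=1-q^2$. A \emph{step from} $x\in H$ is a pair $(y,x^+)$ such that
\begin{equation}\label{step}
x-x^+\in Ty\qquad\text{and}\qquad \|x^+-y\|\le q\|x-y\|.
\end{equation}
This is the relative error condition of \cite{SS}, without enlargement of $T$.

\begin{lemma}\label{ineq}
Let $T$ be $\mu$-monotone and let $(y,x^+)$ be a step from $x$. For every $(p,w)\in\gph T$,
$$
\varepsilon\|x-y\|^2+2\mu\|y-p\|^2+2\langle w,y-p\rangle\le\|x-p\|^2-\|x^+-p\|^2 .
$$
\end{lemma}
\begin{proof}
Since $x-x^+\in Ty$ and $w\in Tp$,
\begin{align*}
2\mu\|y-p\|^2+2\langle w,y-p\rangle&\le 2\langle x-x^+,y-p\rangle\\
&=\|x-p\|^2-\|x^+-p\|^2+\|x^+-y\|^2-\|x-y\|^2 .
\end{align*}
By \eqref{step}, the last two terms add up to at most $-\varepsilon\|x-y\|^2$.
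\end{proof}

\begin{lemma}\label{test}
Suppose that there is a step from $u$, and that $\langle w,u-p\rangle\le0$ for all $(p,w)\in\gph T$. Then $0\in Tu$.
\end{lemma}
\begin{proof}
Let $(y,u^+)$ be a step from $u$. The choice $(p,w)=(y,u-u^+)$ gives
$$
0\ge\langle u-u^+,u-y\rangle=\|u-y\|^2-\langle u^+-y,u-y\rangle\ge(1-q)\|u-y\|^2 .
$$
So $y=u$. Then \eqref{step} gives $u^+=u$ and $0\in Tu$.
\end{proof}

\begin{remark}
The computation in Lemma \ref{ineq} is standard; see \cite{SS}, \cite[Lemma 2.9]{Svaiter} and \cite[Proposition A.1]{AMS}. Lemma \ref{test} adapts the easy half of Minty's theorem \cite{Minty}, with a step in place of the resolvent of $T$. It is also close to the description of fixed point sets as intersections of half-spaces in \cite{BC}.
\end{remark}

\section{Main result}\label{sec3}
We now apply the two lemmas to $T=\gamma(A+B)$, whose zeros form the solution set $S$ of \eqref{main}.

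\subsection{Weak Convergence}
We work under the following hypotheses.

\medskip
\noindent\textbf{Assumption 1.} $B:H\to H$ is $L$-Lipschitz continuous, $\gamma>0$ and $q:=\gamma L<1$.

\medskip
\noindent\textbf{Assumption 2.} $J_{\gamma A}(x)\neq\emptyset$ for every $x\in H$, and $A+B$ is monotone.

\medskip
Starting from any $x_0\in H$, Tseng's algorithm is
\begin{equation}\label{alg}
\begin{cases}
y_k\in J_{\gamma A}(x_k-\gamma Bx_k),\\
x_{k+1}=y_k+\gamma(Bx_k-By_k).
\end{cases}
\end{equation}
The first line says that $x_k-\gamma Bx_k-y_k\in\gamma Ay_k$, and adding $\gamma By_k$ gives $x_k-x_{k+1}\in Ty_k$. The second line gives $\|x_{k+1}-y_k\|\le q\|x_k-y_k\|$. Thus $(y_k,x_{k+1})$ is a step from $x_k$. As $x_0$ is arbitrary, there is a step from every point of $H$. If $T$ is $\mu$-monotone, Lemma \ref{ineq} reads
\begin{equation}\label{key}
\varepsilon\|x_k-y_k\|^2+2\mu\|y_k-p\|^2+2\langle w,y_k-p\rangle\le\|x_k-p\|^2-\|x_{k+1}-p\|^2
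\end{equation}
for all $k\ge0$ and all $(p,w)\in\gph T$.

\begin{theorem}\label{weak}
Under Assumptions 1 and 2, if $S\ne\emptyset$, then $(x_k)$ converges weakly to a point of $S$.
\end{theorem}
\begin{proof}
We use \eqref{key} with $\mu=0$. For $p\in S$ and $w=0$, it shows that $\|x_k-p\|$ is nonincreasing, hence convergent, and that $x_k-y_k\to0$. In particular $(x_k)$ is bounded and $\|x_k-x_{k+1}\|\le2\|x_k-y_k\|\to0$.

Let $u$ be a weak cluster point of $(x_k)$, and hence of $(y_k)$. For any $(p,w)\in\gph T$, the right side of \eqref{key} equals $\langle x_k-x_{k+1},x_k+x_{k+1}-2p\rangle$, which tends to $0$. So $\langle w,u-p\rangle\le0$, and $u\in S$ by Lemma \ref{test}.

If $u$ and $u'$ are weak cluster points, then both lie in $S$, so
$$
2\langle x_k,u-u'\rangle=\|x_k-u'\|^2-\|x_k-u\|^2+\|u\|^2-\|u'\|^2
$$
converges. Its limit equals both $2\langle u,u-u'\rangle$ and $2\langle u',u-u'\rangle$. Hence $u=u'$.
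\end{proof}

\begin{remark}
i) The last paragraph of the proof is the classical argument behind Opial's lemma \cite{Opial}.

ii) Theorem \ref{weak} contains \cite[Theorem 3]{LTPV}, which assumes in addition that $A+B$ is maximal and $J_{\gamma A}$ is single-valued. Both properties in fact follow from Assumptions 1 and 2. If $\langle w-r,u-p\rangle\le0$ for all $(p,w)\in\gph T$, then Lemma \ref{test}, with $B$ replaced by $B-r/\gamma$, gives $r\in Tu$. This is maximality. If $y,y'\in J_{\gamma A}(s)$, then $s-y+\gamma By\in Ty$ and $s-y'+\gamma By'\in Ty'$. Monotonicity gives $0\le(q-1)\|y-y'\|^2$, so $y=y'$.
\end{remark}

\subsection{Linear Convergence}
For a strongly monotone sum, \eqref{key} yields the solution as well as the rate.

\medskip
\noindent\textbf{Assumption 3.} $J_{\gamma A}(x)\neq\emptyset$ for every $x\in H$, and $A+B$ is $\alpha$-strongly monotone with $\alpha>0$.

\begin{theorem}\label{linear}
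Under Assumptions 1 and 3, problem \eqref{main} has exactly one solution $u$, and
$$
\|x_{k+1}-u\|^2\le(1-\theta)\|x_k-u\|^2,\qquad\text{where}\quad
\theta=\Big(\frac1{1-\gamma^2L^2}+\frac1{2\gamma\alpha}\Big)^{-1}\in(0,1).
$$
\end{theorem}
\begin{proof}
Here $\mu=\gamma\alpha$. Put $\bar y_n=\frac1n\sum_{k=0}^{n-1}y_k$. Averaging \eqref{key} over $0\le k<n$ and using the convexity of $\|\cdot\|^2$, we get
$$
\mu\|\bar y_n-p\|^2+\langle w,\bar y_n-p\rangle\le\frac{\|x_0-p\|^2}{2n}\qquad\text{for all }(p,w)\in\gph T .
$$
Since $\mu>0$, any one pair, say $(y_0,x_0-x_1)$, shows that $(\bar y_n)$ is bounded. A weak cluster point $u$ of $(\bar y_n)$ then satisfies $\langle w,u-p\rangle\le0$ for all $(p,w)\in\gph T$. So $u\in S$ by Lemma \ref{test}.

For any $u\in S$, the triangle and Cauchy--Schwarz inequalities, followed by \eqref{key} at $(p,w)=(u,0)$, give
$$
\theta\|x_k-u\|^2\le\varepsilon\|x_k-y_k\|^2+2\mu\|y_k-u\|^2\le\|x_k-u\|^2-\|x_{k+1}-u\|^2 .
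$$
This is the stated rate. It implies $x_k\to u$, so the solution is unique.
\end{proof}

\begin{remark}
i) If $\gamma^2L^2\le1-2\gamma\alpha$, then $\gamma L<1$ and $\theta\ge\gamma\alpha$. Thus Theorem \ref{linear} contains \cite[Theorem 4]{LTPV} together with its rate, and it allows every $\gamma<1/L$.

ii) The constant $\theta$ and the last estimate of the proof are those of \cite[Propositions 2.2 and A.1]{AMS}. Averaging against all points of the graph is borrowed from ergodic convergence proofs; see \cite{Bruck} and \cite{MS}. Here it is used to prove existence.
\end{remark}

\section{Numerical Examples}\label{sec4}
Both examples are in $\R^2$, have $L=1$ and $S=\{0\}$, and are computed in closed form.

\begin{example}
Let $A=\operatorname{diag}(-\frac12,\frac32)$ and $B=\operatorname{diag}(1,-1)$. Neither is monotone, but $A+B=\frac12\Id$, so $\alpha=\frac12$. The step size $\gamma=\frac9{10}$ violates $\gamma^2L^2\le1-2\gamma\alpha$ and is covered by Theorem \ref{linear}. We find
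$$
y_k=\operatorname{diag}\big(\tfrac2{11},\tfrac{38}{47}\big)x_k,\qquad
x_{k+1}=\operatorname{diag}\big(\tfrac{101}{110},\tfrac{299}{470}\big)x_k .
$$
The exact contraction factor is $101/110\approx0.91818$. The theorem gives $\sqrt{1-\theta}=\sqrt{919/1090}<0.91822$.
\end{example}

\begin{example}
Take the classical pair in which $A=0$ and $B$ is the rotation by a right angle. Then $x_k-y_k=\gamma Bx_k$ and $x_{k+1}=(1-\gamma^2)x_k-\gamma Bx_k$, so
$$
\|x_k\|^2-\|x_{k+1}\|^2=(1-\gamma^2)\gamma^2\|x_k\|^2=(1-\gamma^2)\|x_k-y_k\|^2 .
$$
Thus \eqref{key} is an equality for $\mu=0$ and $p=w=0$. For $\gamma=1$ and $x_0\ne0$, the iterates $x_{k+1}=-Bx_k$ do not converge. So Theorem \ref{weak} does not extend to $\gamma L=1$.
\end{example}

\section{Conclusions}\label{sec5}
Both theorems of \cite{LTPV} follow from inequality \eqref{key} and a trial step. At a solution, the inequality gives descent and the linear rate. In the limit it identifies the cluster points, and on average it produces the solution in the strongly monotone case. Maximality of the sum need not be checked, because it follows from monotonicity once the algorithm can be started at every point.

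\begin{thebibliography}{99}
\bibitem{AMS} M. Marques Alves, R. D. C. Monteiro, B. F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, SIAM J. Optim. 26 (2016), 2730--2743. Numbering as in arXiv:1509.02255.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248--264.

\bibitem{Bruck} R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, J. Math. Anal. Appl. 61 (1977), 159--164.

\bibitem{BuiCombettes} M. N. B\`ui, P. L. Combettes, Warped proximal iterations for monotone inclusions, J. Math. Anal. Appl. 491 (2020), 124315; arXiv:1908.07077.

\bibitem{LTPV} B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552 (2026).

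\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.

\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755--2787.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591--597.

\bibitem{PR} J.-C. Pesquet, F. Rold\'an, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687 (2026).

\bibitem{Pethick} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher, Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems, ICLR 2022; arXiv:2302.09831.

\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323--345.

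\bibitem{Svaiter} B. F. Svaiter, A class of Fej\'er convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method, arXiv:1204.1353 (2012).

\bibitem{TranDinh} Q. Tran-Dinh, N. Nguyen-Trung, Revisiting extragradient-type methods, Part 1: generalizations and sublinear convergence rates, arXiv:2409.16859 (2024).

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\end{thebibliography}

\end{document}
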